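# Large bursts in threshold-crossing neurons driven by Gaussian potentials with a diffusive slope

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study large spike counts in model neurons that fire whenever a stationary Gaussian potential crosses a threshold from below. The potential is assumed to have a spectral density, and a correlation function that is smooth on either side of zero lag, where its leading singularity is $|\Delta t|^3$. White noise passed through a double-exponential filter is an example. We prove that the probability of $n$ spikes in a fixed window is asymptotic to a positive constant times $n^{-3/2}4^{-n}$. The filter, the threshold and the window affect only the constant. For neurons with identical input and distinct thresholds, the joint probability is asymptotically proportional to a product of such factors, and each neuron fires nearly all of its spikes in one brief burst of its own. The probability that two such neurons both fire at least $n$ spikes thus decays with exponential base $1/16$. Weak independent noise makes this event exponentially more likely: as the noise amplitude decreases to zero, the base tends to $1/4$.

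## 1 Introduction

Firing rates and correlation functions describe the typical behavior of a spike train. They say little about rare episodes of intense firing, or about whether neurons with a common input go through such episodes together. Here we ask these questions in the threshold-crossing model, where a neuron spikes at each upward crossing of a fixed level by a Gaussian potential (Jung, 1994; Burak, Lewallen, & Sompolinsky, 2009; Tchumatchenko et al., 2010).

Burak et al. (2009) emphasized that common causal filters produce a $|\Delta t|^3$ term in the correlation function of the potential. The spike auto-correlation then stays positive at zero lag, so that one spike can follow another almost at once. They also showed that two neurons with nearby thresholds tend to fire in quick succession. These observations concern pairs of spikes. How likely is a burst of $n$ spikes? When one neuron fires such a burst, does a second neuron with the same input take part in it?

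Low-order statistics of crossing counts are well understood, including the variance at any threshold (Rawat et al., 2026). Tail estimates have been obtained for very smooth potentials (Basu et al., 2020; Priya, 2020), under hypotheses that exclude a $|\Delta t|^3$ term. With this term present, Longuet-Higgins (1962) studied a fixed number of zeros in a short interval, and Cuzick (1975) proved that all moments of the number of zeros are finite. To our knowledge, the tail of the count has not been determined for this class.

The closest earlier work concerns integrated Brownian motion. McKean (1963) found the law of its first return to zero, and Lachal (1997) gave formulas for all later returns. The generating function of its number of zeros has a known long-time exponent, which is singular at a weight of 2 per zero (Burkhardt, 2000; De Smedt, Godrèche, & Luck, 2001). Wong (1970) obtained the intervals between zeros of a stationary process related to it by a change of time and amplitude. In these solvable cases the exponents found below are implicit in the exact formulas. Those formulas treat a single level and rely on a Markov property and a scaling symmetry. Here we use Lachal's formula inside short time intervals, and obtain exact asymptotics for general, non-Markovian potentials and any finite set of thresholds.

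The assumptions are stated in Sec. 2. We consider one neuron in Sec. 3, and several neurons, with and without independent noise, in Sec. 4. Other models are compared in Sec. 5. The proofs are given in the appendices.

## 2 Model and assumptions

The generating potential $g$ is a stationary Gaussian process with zero mean and correlation function $w(t)=E[g(0)g(t)]$. We make two assumptions throughout.

1. The process has a spectral density.
2. The restriction of $w$ to $[0,\infty)$ has six continuous derivatives, and the one-sided derivatives $W_j=w^{(j)}(0^+)$ satisfy
$$W_1=0,\qquad W_3>0. \tag{1}$$

The potential is then continuously differentiable. Its slope is diffusive at short times, with $E[\dot g(t)-\dot g(0)]^2\sim2W_3|t|$. The first assumption excludes periodic potentials, in which every burst would be repeated.

We fix a window $[0,T]$ of any length $T>0$. The number of upward crossings of a threshold $\theta_j$ in this window is denoted by $N_j$. The symbol $\sim$ means that the ratio of the two sides tends to one.

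### Filters that satisfy the assumptions

Let $g=f\circ s$ be the convolution of a causal filter $f$ with white noise of intensity $\sigma_0^2$. Suppose that for $t\ge0$ the filter is a finite sum of damped, possibly oscillating, exponentials with polynomial coefficients, and that $f(0)=0$ and $f'(0^+)\ne0$. Both assumptions then hold, with $W_3=\sigma_0^2f'(0^+)^2/2$. This includes the filter used by Burak et al. (2009),
$$f(t)=\frac{e^{-t/\tau_2}-e^{-t/\tau_1}}{\tau_2-\tau_1},\qquad t\ge0, \tag{2}$$
its limit for $\tau_1=\tau_2$, and biphasic filters with a linear onset. Wong's solvable case is Eq. (2) with $\tau_2=3\tau_1$ and zero threshold.

## 3 Spike count of a single neuron

**Result 1.** *Under the assumptions of Sec. 2, for every threshold $\theta$ and every $T>0$ there is a constant $\kappa\in(0,\infty)$ such that*
$$P(N=n)\sim\kappa\,n^{-3/2}\,4^{-n}\qquad(n\to\infty). \tag{3}$$

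Far in the tail, each additional spike thus costs a factor of four. This is true for a neuron that almost never fires as well as for one whose threshold equals the mean potential. In particular, for $z>0$ the mean of $z^N$ is finite exactly when $z\le4$.

### Origin of the exponents

The following picture is heuristic and is not used in the proof. On short time scales $g$ resembles integrated Brownian motion. For that process, the ratio $q$ of the absolute slopes at successive crossings has density $3q^{3/2}/[2\pi(1+q^3)]$ (McKean, 1963), so that
$$E[q^p]=\frac{1}{2\cos[\pi(p+1)/3]},\qquad -\tfrac52<p<\tfrac12. \tag{4}$$
The logarithm of the absolute slope performs a random walk with upward drift. A steep crossing is followed by a long wait, so many crossings fit in the window only if the walk stays below a ceiling. The cost per step of doing so is the minimum of Eq. (4), which is $1/2$, and a walk held against its drift carries a further factor $n^{-3/2}$. Each spike requires two steps.

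Such a walk spends almost all of its steps at very small slopes, and hence at very short time scales. This is why the shape of the filter does not enter the exponents.

## 4 Joint spike counts

We next consider $k$ neurons that share the potential $g$. Write $\mathbf N=(N_1,\dots,N_k)$ and $\mathbf n=(n_1,\dots,n_k)$.

**Result 2.** *Under the assumptions of Sec. 2, for any distinct thresholds $\theta_1,\dots,\theta_k$ and any $T>0$ there is a constant $\kappa\in(0,\infty)$ such that*
$$P(\mathbf N=\mathbf n)\sim\kappa\prod_{j=1}^k n_j^{-3/2}\,4^{-n_j}\qquad\Big(\min_j n_j\to\infty\Big). \tag{5}$$

Result 1 is the case $k=1$. No relation between the $n_j$ is required. The joint probability is asymptotically a fixed multiple of the product of its marginals, although the inputs are identical and the thresholds may be close.

### Structure of the spike trains

The product form reflects the way in which large counts are produced.

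**Result 3.** *In the setting of Result 2, fix $p<1$. For every sufficiently small $\eta>0$ there is an integer $L$ with the following property. Given $\mathbf N=\mathbf n$, with all $n_j$ sufficiently large, the probability is at least $p$ that, in the window,*

- *each neuron fires all but at most $L$ of its spikes within one interval of length $\eta$, and*
- *no two spikes of different neurons are closer than $\eta$.*

A large count therefore consists of one brief burst and a bounded number of other spikes. During the burst the potential lingers at one threshold, and the other neurons are silent.

### Independent noise

Following Burak et al. (2009), we now give two neurons partly overlapping inputs,
$$g_i=g+\alpha\,\tilde g_i,\qquad i=1,2, \tag{6}$$
where $g,\tilde g_1,\tilde g_2$ are independent and identically distributed. Let $\lambda_-(\alpha)$ and $\lambda_+(\alpha)$ be the lower and upper limits, as $n\to\infty$, of
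$$P(N_1\ge n,\ N_2\ge n)^{1/n}.$$

**Result 4.** *Under the assumptions of Sec. 2, if $\theta_1\ne\theta_2$ then*
$$\lambda_\pm(0)=\frac1{16},\qquad \lim_{\alpha\downarrow0}\lambda_\pm(\alpha)=\frac14,\qquad \lim_{\alpha\to\infty}\lambda_\pm(\alpha)=\frac1{16}. \tag{7}$$
*Both limits are uniform in $w$, $T$ and the thresholds. For every $\alpha>0$, with $\rho=1/(1+\alpha^2)$,*
$$16^{-1/(1-\rho)}\le\lambda_-(\alpha)\le\lambda_+(\alpha)\le16^{-1/(1+\rho)}. \tag{8}$$

The dependence on noise is thus discontinuous at zero and is not monotonic. The reason is that a fluctuation of the noise can briefly cancel the difference between the thresholds, after which one burst of the common input serves both neurons. This fluctuation is very unlikely when $\alpha$ is small, but it has to occur only once, however large the burst. Note that $n$ is sent to infinity before $\alpha$ is sent to zero.

## 5 Comparison with other models

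*Smooth potentials.* The condition $W_3>0$ cannot be dropped. For $w(t)=e^{-t^2/2}$, zero threshold and fixed $T\ge1$, the quantity $-\log P(N\ge n)$ is of order $n^2\log n$ (Priya, 2020).

*Integrate-and-fire neurons.* Let $\tau_1\dot u=-u+I$, where $I$ is a continuous Gaussian current, and let $u$ be reset to $u_r<\theta$ after each spike. Between spikes the potential must climb from $u_r$ to $\theta$. Hence $n\ge2$ spikes require
$$\max_{[0,T]}I\ \ge\ u_r+(n-1)(\theta-u_r)\tau_1/T.$$
This maximum has a Gaussian tail, so $P(N\ge n)\le e^{-cn^2}$ for large $n$. In the simulations of Burak et al. (2009), integrate-and-fire neurons burst much more readily than threshold-crossing neurons. Far in the tail the order is reversed.

## 6 Summary

For the potentials of Sec. 2, the spike count in any fixed window has the tail $n^{-3/2}4^{-n}$, up to a constant. Large counts arise from single bursts. Neurons with identical input and distinct thresholds do not share these bursts, whereas weak independent noise makes large joint counts exponentially more likely.

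The bursts involve arbitrarily short intervals, so a refractory period would cut the tail off. We have not evaluated $\kappa$ in closed form, nor shown that $\lambda_-(\alpha)=\lambda_+(\alpha)$ for each $\alpha>0$. Filters with a quadratic or slower onset, for which $W_3=0$, are not covered.

## Appendix A: Comparison with integrated Brownian motion

We rescale time and potential so that $T=1$ and $W_3=1/2$. The *state* of a path $x\in C^1[0,1]$ at time $t$ is $(x(t),\dot x(t))$. Let $P$ be the law of $g$. Let $P_0$ be the law under which the initial state is standard normal and $\dot x-\dot x(0)$ is an independent standard Brownian motion. Expectations are denoted by $E$ and $E_0$, and $E[F;A]$ means $E[F1_A]$. The positive constants $c,C$ may change from line to line, and never depend on spike counts or on partitions of the window.

Under $P_0$ the state is a Markov process. Its transition density from $(x,v)$ to $(x',v')$ in time $d$ is
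$$\frac{\sqrt3}{\pi d^2}\exp\Big[-\frac2d\,(u^2+uu'+u'^2)\Big],\qquad u=v-\mu,\quad u'=v'-\mu,\quad \mu=\frac{x'-x}{d}. \tag{A1}$$
Under either law, a given level is almost surely met finitely often, always with nonzero slope (Bulinskaya's lemma; see Azaïs & Wschebor, 2009).

Define
$$R_t^2=x(0)^2+\dot x(0)^2+\dot x(1)^2+\dot x(t)^2,\qquad \|x\|^2=\int_0^1R_t^2\,dt.$$
For $m$ a power of two, the *nodes* $i/m$ divide the window into $m$ *cells*. Let $\Pi_mx$ be the path that starts at $x(0)$ and whose derivative interpolates $\dot x$ linearly between the nodes. Let $\beta_m$ be the derivative of $x-\Pi_mx$. Then $\|x-\Pi_mx\|^2=\int\beta_m^2$, which tends to zero for every $x$.

**Lemma 1.** *The variances of any linear combination of states under $P$ and $P_0$ agree up to a factor $C$. Moreover, $dP/dP_0=D(x)=c\,e^{\ell(x)}$, where $\ell$ is a quadratic form with $|\ell(x)|\le C\|x\|^2$.*

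*Proof.* For $\phi=(\phi_0,\phi_1,\varphi)\in\mathbb R^2\oplus L^2[0,1]$, consider the variable $\phi_0x(0)+\phi_1\dot x(0)+\int\varphi\,d\dot x$. Every linear combination of states has this form. Its variance is $|\phi|^2$ under $P_0$ and $\langle\phi,(1+S)\phi\rangle$ under $P$, where
$$\begin{aligned}\langle\phi,S\phi\rangle={}&(W_0-1)\phi_0^2-(W_2+1)\phi_1^2+2\int(\phi_0w''-\phi_1w''')\,\varphi\,dt\\&+\iint w^{(4)}(|t-s|)\,\varphi(s)\varphi(t)\,ds\,dt.\end{aligned}$$
The operator $S$ is Hilbert–Schmidt. The variance under $P$ is also the integral, against the spectral density, of the squared modulus of
$$\phi_0+i\omega\phi_1-\omega^2\int\varphi(t)e^{i\omega t}dt.$$
For $\phi\ne0$ this is a nonzero entire function, so the variance is positive. Hence $1+S$ is injective and, since $S$ is compact, has a bounded inverse. This proves the first claim.

By the Feldman–Hájek theorem (Bogachev, 1998), $P$ and $P_0$ are equivalent. Up to an additive constant, $2\log D$ is the centered quadratic functional (double Wiener integral) associated with
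$$G=1-(1+S)^{-1}=S-S(1+S)^{-1}S.$$
For a path with $\ddot x\in L^2$, put $\phi_x=(x(0),\dot x(0),\ddot x)$ and $\ell(x)=\frac12\langle\phi_x,G\phi_x\rangle$. Integration by parts gives
$$\int w^{(4)}(|t-s|)\ddot x(s)\,ds=w^{(4)}(1-t)\dot x(1)-w^{(4)}(t)\dot x(0)+\int\operatorname{sgn}(t-s)\,w^{(5)}(|t-s|)\dot x(s)\,ds.$$
Since $w$ is $C^6$, this function of $t$ has Sobolev $H^1$ norm at most $C\|x\|$. The other entries of $S$ are treated in the same way, so $S\phi_x$ has norm at most $C\|x\|$ in $\mathbb R^2\oplus H^1$. One more integration by parts gives $|\langle\phi_x,S\phi_x\rangle|\le C\|x\|^2$. Therefore $|\ell(x)|\le C\|x\|^2$, and $\ell$ extends by continuity to $C^1[0,1]$.

Finally, $\Pi_m$ corresponds to the orthogonal projection of $L^2$ onto step functions. Thus $\ell(\Pi_mx)-E_0\ell(\Pi_mx)$ converges in $L^2(P_0)$ to $\log D-E_0\log D$. Since also $\ell(\Pi_mx)\to\ell(x)$ for every $x$, the difference $\log D-\ell$ is constant. ∎

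By polarization,
$$|\ell(x)-\ell(y)|\le C\|x-y\|\,(\|x\|+\|y\|). \tag{A2}$$
Appendices B and C use only Lemma 1 and the fact that $P$ is centered Gaussian. Their statements about $P$ therefore hold for $P_0$ as well.

## Appendix B: Counts in subintervals

Set
$$b_n=(n+1)^{-3/2}4^{-n},\qquad b_{\mathbf n}=\prod_jb_{n_j}.$$
Consider an interval $I\subset[0,1]$ together with a level. Let $N_I$ be the number of upward crossings of this level in $I$. If there are at least two crossings, in either direction, let $t,t'$ be the first and last crossing times and $v,v'$ the slopes at those times. Define
$$Y_I=\frac{4|vv'|}{t'-t},\qquad \Psi_I=1+Y_I^{-5/4}.$$
If there are fewer than two crossings, put $Y_I=\infty$ and $\Psi_I=1$.

**Lemma 2.** *For any $m$ non-overlapping intervals, each with an arbitrary level, $E\prod_I\Psi_I^{6/5}\le C^m$.*

*Proof.* We have $\Psi_I^{6/5}\le2(1+Y_I^{-3/2})$. After expanding the product, it suffices to show that $E\prod_{i=1}^rY_{I_i}^{-3/2}\le C^r$ for any $r$ of the intervals, listed from left to right.

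Bound this product by a sum over all choices of two crossings $s_{2i-1}<s_{2i}$ in each $I_i$. Write $d_l=s_{l+1}-s_l$, and let $v_l$ be the slope at $s_l$. By the weighted Rice formula (Azaïs & Wschebor, 2009, Theorem 6.4), the mean of such a sum is the integral of the summand against $\prod|v_l|\,p_{\mathbf s}(\mathbf v)$. Here $p_{\mathbf s}$ is the joint density of the $2r$ states, evaluated at the prescribed levels. Hence
$$E\prod_iY_{I_i}^{-3/2}\le\int d\mathbf s\prod_{l\text{ odd}}d_l^{3/2}\int d\mathbf v\prod_l|v_l|^{-1/2}\,p_{\mathbf s}(\mathbf v). \tag{B1}$$
By Lemma 1, the covariance matrices of these states under $P$ and $P_0$ are comparable as quadratic forms. Equation (A1) then gives
$$p_{\mathbf s}(\mathbf v)\le C^re^{-cv_1^2}\prod_{l=1}^{2r-1}d_l^{-2}\exp\Big[-c\,\frac{(v_l-\mu_l)^2+(v_{l+1}-\mu_l)^2}{d_l}\Big],$$
where $\mu_l=0$ for odd $l$.

Discard the exponentials with odd $l$, retaining only a factor $e^{-cv_{2r}^2}$ from the last one. Each slope now appears in exactly one Gaussian factor. Uniformly in $\mu$,
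$$\int|v|^{-1/2}e^{-c(v-\mu)^2/d}\,dv\le Cd^{1/4}.$$
The right side of (B1) is therefore at most
$$C^r\int d\mathbf s\prod_{l\text{ odd}}d_l^{-1/2}\prod_{l\text{ even}}d_l^{-3/2}.$$
Let $a_i$ be the distance from the left end of $I_i$ to $s_{2i-1}$, and $a_i'$ the distance from $s_{2i}$ to its right end. Then $d_{2i}^{-3/2}\le(a_i'a_{i+1})^{-3/4}$, and also $1\le(a_1a_r')^{-3/4}$. With these bounds the integral factorizes. An interval of length $h$ contributes
$$\iint_{a,a'>0,\ a+a'<h}(aa')^{-3/4}(h-a-a')^{-1/2}\,da\,da'=\Gamma(\tfrac14)^2\,\Gamma(\tfrac12),$$
which does not depend on $h$. ∎

Let $\mathcal Z_I$ denote the states at the two ends of $I$, and put $\pi_I(n)=P_0(N_I=n\mid\mathcal Z_I)$.

**Lemma 3.** *Almost surely,*
$$\pi_I(n)\le C\,b_n\,E_0[\Psi_I\mid\mathcal Z_I]\quad(n\ge0),\qquad \frac{\pi_I(n)}{b_n}\to E_0[\kappa_I\mid\mathcal Z_I]. \tag{B2}$$
*Here $\kappa_I\ge0$ is a fixed function of $Y_I$ and the signs of $v,v'$, and is positive when $Y_I<\infty$.*

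*Proof.* We use the following formula of Lachal (1997). For integrated Brownian motion started at zero with slope $v\ne0$, the time $d$ of the $j$-th return to zero and the absolute slope $|v'|$ at that time have joint density
$$p_j=\frac{e^{-2(v^2+v'^2)/d}}{\pi^2|v|\,d}\int_0^\infty K_{i\gamma}\Big(\frac{4|vv'|}{d}\Big)\,\nu_j(d\gamma),\qquad \nu_j(d\gamma)=\frac{\gamma\sinh(\pi\gamma)\,d\gamma}{[2\cosh(\pi\gamma/3)]^{j}}. \tag{B3}$$
Here $K_{i\gamma}(y)=\int_0^\infty e^{-y\cosh u}\cos(\gamma u)\,du$. We need the formula only for $j\ge4$, when $\nu_j$ has finite mass.

Let $M$ be the number of crossings in $I$ after the first. On the event $M=j\ge1$, apply the strong Markov property at the first crossing and at the $j$-th crossing after it. The joint law of $(\mathcal Z_I,t,v,t',v')$ on this event is a product of three factors. These describe the approach to the first crossing, the $j$ returns, and the final stretch without crossings. Only the middle factor, $p_j$, depends on $j$.

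Given these variables, $M=j$ thus has probability $p_j/\sum_ip_i$, where $i$ and $j$ have the parity fixed by the sign of $vv'$. By Rice's formula, the denominator is $|v'|$ times the density (A1) with $\mu=0$. The conditional probability is therefore
$$\frac{4}{\sqrt3\,\pi}\,\frac{e^{\pm Y_I/2}}{Y_I}\int_0^\infty K_{i\gamma}(Y_I)\,\nu_j(d\gamma),\qquad \pm=\operatorname{sgn}(vv'). \tag{B4}$$

By Laplace's method at $\gamma=0$, the mass of $\nu_j$ is asymptotic to $c\,j^{-3/2}2^{-j}$, and the normalized measures concentrate at zero. Also,
$$|K_{i\gamma}(y)|\le K_0(y)\le Cy^{-1/4}e^{-y}.$$
After division by $j^{-3/2}2^{-j}$, expression (B4) is thus at most $CY_I^{-5/4}$, and it converges to a positive multiple of $e^{\pm Y_I/2}K_0(Y_I)/Y_I$.

For $n\ge3$, the event $N_I=n$ means that $M=2n-2$, $2n-1$ or $2n$, according as both, one or neither of $v,v'$ is positive. Averaging given $\mathcal Z_I$ proves (B2), with the limit justified by Lemma 2 and dominated convergence. For $n\le2$ the bound holds because $\Psi_I\ge1$. ∎

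### Sums of counts

We need two standard properties of sequences such as $b_n$ (see Chover, Ney, & Wainger, 1973). First, since one of $i$ and $n-i$ is at least $n/2$,
$$\sum_{L\le i\le n-L}b_ib_{n-i}\le C(L+1)^{-1/2}\,b_n\qquad(L\ge0). \tag{B5}$$
Second, suppose two probability distributions satisfy $\pi(n)/b_n\to a$ and $\pi'(n)/b_n\to a'$. Their convolution then satisfies
$$\frac{(\pi*\pi')(n)}{b_n}\to a\sum_i4^i\pi'(i)+a'\sum_i4^i\pi(i)\ \ge\ a+a'. \tag{B6}$$
To see this, use $b_{n-i}/b_n\to4^i$ for the first and last $L$ terms of the convolution, use (B5) for the rest, and let $L\to\infty$.

## Appendix C: Counts in the whole window

This appendix proves Results 2 and 3, and hence Result 1.

### A bound for prescribed counts in each cell

Give each of the $m$ cells $I_i$ a level, and let $A$ be the event that $N_{I_i}=n_i$ for all $i$. Let $F\ge0$ be a function of the states at the nodes and at up to three further fixed times. Refine the partition by these times, and let $\Psi$ be the product of the $\Psi_I$ over the refined partition.

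Under $P_0$, the pieces of the path are independent given the states at the partition points. Equations (B2) and (B5) therefore give
$$E_0[F;A]\le C^m\prod_ib_{n_i}\;E_0[F\Psi]. \tag{C1}$$

We claim that there are $\epsilon>0$ and $m_0$ such that, for $m\ge m_0$,
$$E[\Lambda;A]\le C^m\prod_ib_{n_i},\qquad\text{where}\quad \Lambda=\int_0^1e^{\epsilon R_t^2}dt\ \ge\ e^{\epsilon\|x\|^2}. \tag{C2}$$
By (A2),
$$|\ell(x)-\ell(\Pi_mx)|\le\epsilon\|\Pi_mx\|^2+C_\epsilon\int_0^1\beta_m(s)^2\,ds.$$
Jensen's inequality then gives $D(x)\Lambda\le\iint F_{s,t}\,ds\,dt$, with
$$F_{s,t}=D(\Pi_mx)\exp\big[\epsilon\|\Pi_mx\|^2+C_\epsilon\beta_m(s)^2+\epsilon R_t^2\big].$$
Each $F_{s,t}$ is admissible in (C1). Using the bound on $|\ell(x)-\ell(\Pi_mx)|$ once more,
$$F_{s,t}/D(x)\le\exp\Big[3\epsilon\sup_tR_t^2+2C_\epsilon\,\omega_m^2\Big], \tag{C3}$$
where $\omega_m=\sup_{|t-s|\le1/m}|\dot x(t)-\dot x(s)|$.

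Fernique's theorem (Bogachev, 1998) states that a seminorm $q$ of a centered Gaussian vector with $P(q\le r)\ge3/4$ satisfies $Ee^{cq^2/r^2}\le C$, with absolute constants. Now $\omega_m$ decreases to zero almost surely. We can thus choose first $\epsilon$ and then $m_0$ so that the right side of (C3) is bounded in $L^6(P)$ for $m\ge m_0$. Hölder's inequality and Lemma 2 give
$$E_0[F_{s,t}\Psi]=E[(F_{s,t}/D)\,\Psi]\le C^m,$$
which proves (C2).

### Separating the thresholds

Let $\delta$ be the smallest distance between thresholds, with $\delta=1$ if $k=1$. Assign each cell to the neuron whose threshold is nearest to the value of $x$ at the left end of the cell. Let $\mathbf N^{(m)}$ count only the spikes that each neuron fires in its own cells. Sum (C2) over the $k^m$ assignments, and then over the ways to distribute the spikes, using (B5). This gives
$$E[\Lambda;\mathbf N^{(m)}=\mathbf n]\le C^m\,b_{\mathbf n}. \tag{C4}$$

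Let $B_m$ be the event that $\int_I|\dot x|\ge\delta/2$ for some cell $I$. These events decrease to the empty set. Outside $B_m$ no neuron fires in a cell assigned to another, so $\mathbf N^{(m)}=\mathbf N^{(2m)}=\mathbf N$. On $B_m$, Jensen's inequality gives
$$\Lambda\ge m^{-1}e^{\epsilon\delta^2m^2/4}. \tag{C5}$$
Telescoping over $m'=m,2m,4m,\dots$, we have
$$\big|1_{\mathbf N=\mathbf n}-1_{\mathbf N^{(m)}=\mathbf n}\big|\le\sum_{m'}1_{B_{m'}}\big(1_{\mathbf N^{(m')}=\mathbf n}+1_{\mathbf N^{(2m')}=\mathbf n}\big).$$
The growth in (C5) dominates the factor $C^m$ in (C4), and so
$$E\Big[\Lambda^{1/2}\,\big|1_{\mathbf N=\mathbf n}-1_{\mathbf N^{(m)}=\mathbf n}\big|\Big]\le Ce^{-cm^2}\,b_{\mathbf n}. \tag{C6}$$
Taking $m=m_0$ and using (C4) again,
$$E[\Lambda^{1/2};\mathbf N=\mathbf n]\le C\,b_{\mathbf n}. \tag{C7}$$

### Existence of the limit

Fix $m\ge m_0$ and write $A_{\mathbf n}=\{\mathbf N^{(m)}=\mathbf n\}$. By (C6), it suffices to show that $E_0[D;A_{\mathbf n}]/b_{\mathbf n}$ converges as $\min_jn_j\to\infty$.

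Put $D_Q=\min(D,Q)$, and take a finer grid with $m'\ge m$ cells. The states at its nodes determine the assignment. Given these states, under $P_0$, the components of $\mathbf N^{(m)}$ are sums of independent counts over disjoint sets of small cells. By (B2) and (B6), the conditional probability of $A_{\mathbf n}$, divided by $b_{\mathbf n}$, converges almost surely. By (B2), (B5) and Lemma 2, it is bounded by an integrable variable that does not depend on $\mathbf n$. Therefore
$$E_0[D_Q(\Pi_{m'}x);A_{\mathbf n}]/b_{\mathbf n} \tag{C8}$$
converges.

It remains to remove the two approximations, uniformly in $\mathbf n$. Since $D\le ce^{C\|x\|^2}$, Eq. (C4) gives
$$E_0[D-D_Q;A_{\mathbf n}]\le P(D>Q,\ A_{\mathbf n})\le C^mQ^{-c}\,b_{\mathbf n}.$$
Next, $\beta_{m'}(s)$ depends on the states at only three times, and under $P_0$ it is centered Gaussian with variance at most $1/m'$. Apply (C1) on the $m$-cell grid with $F=\beta_{m'}(s)^2$ and with $F=R_s^2$. Use Hölder's inequality and Lemma 2 under $P_0$, integrate over $s$, and sum as in (C4). The result is
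$$E_0\big[\|x-\Pi_{m'}x\|^2;A_{\mathbf n}\big]\le\frac{C^m}{m'}\,b_{\mathbf n},\qquad E_0\big[\|x\|^2;A_{\mathbf n}\big]\le C^m\,b_{\mathbf n}.$$
We also have $|D_Q(x)-D_Q(y)|\le Q|\ell(x)-\ell(y)|$. By (A2) and the Cauchy–Schwarz inequality,
$$E_0\big[|D_Q(x)-D_Q(\Pi_{m'}x)|;A_{\mathbf n}\big]\le C^mQ\,(m')^{-1/2}\,b_{\mathbf n}.$$
Choosing first $Q$ and then $m'$ large, we see that $E_0[D;A_{\mathbf n}]/b_{\mathbf n}$ is a uniform limit of the convergent families (C8). It therefore converges.

### Positivity of the limit

Consider $P_0$ first. Take $m$ large, put $h=1/m$, and let $I_j$ be a cell containing the time $j/(k+1)$. Let $H_j$ be the event that both end states of $I_j$ lie in the box
$$|x-\theta_j|\le h^{3/2},\qquad|\dot x|\le h^{1/2}.$$
On $H_j$ the cell is assigned to neuron $j$. By (B2) and (B6),
$$\lim\frac{P_0(\mathbf N^{(m)}=\mathbf n)}{b_{\mathbf n}}\ge E_0\prod_{j=1}^k\kappa_{I_j}1_{H_j}. \tag{C9}$$

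The density of the state at the start of $I_1$ is bounded below on its box, uniformly in large $m$. The same is true of the transition densities from each box to the next. Integrating over the initial state in its box, each cell $I_j$ contributes a factor $ch^2$, by Brownian scaling and the scale invariance of $Y_I$. The constant is positive, because a path started in the unit box has positive probability of crossing zero twice and ending in that box.

The right side of (C9) is thus at least $cm^{-2k}$. For large $m$ this exceeds the error $Ce^{-cm^2}$ in (C6). Hence $P_0(\mathbf N=\mathbf n)/b_{\mathbf n}$ has a positive limit.

By (C7) for $P_0$, we can now choose $R$ such that
$$P_0(\mathbf N=\mathbf n,\ \|x\|\le R)\ge c\,b_{\mathbf n} \tag{C10}$$
whenever all $n_j$ are large. Since $D$ is bounded below on $\|x\|\le R$, the limit under $P$ is positive too. This proves Result 2. ∎

### Concentration in single bursts

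Choose $m$ with $1/m\le\eta<2/m$. By (C5), (C7) and Result 2, the conditional probability of $B_{m/2}$ is at most $Ce^{-cm^2}$. This is less than $(1-p)/2$ for small $\eta$. Outside $B_{m/2}$, crossings of different thresholds are more than $2/m$ apart, and $\mathbf N=\mathbf N^{(m)}$.

Suppose in addition that neuron $j$ fires more than $L$ spikes outside its fullest cell. Its second fullest cell then contains between $L/m$ and $n_j-L/m$ spikes. By (C2) and (B5), such configurations have total probability at most $C^m(L/m)^{-1/2}b_{\mathbf n}$. For large $L$ their conditional probability is also less than $(1-p)/2$. This proves Result 3. ∎

## Appendix D: Independent noise

The value $\lambda_\pm(0)=1/16$ follows by summing Eq. (5).

For $\alpha>0$, the potentials $g_1,g_2$ have the same Gaussian law, and their cross-covariance is $\rho$ times their auto-covariance. For such a pair, the hypercontractive inequality of Nelson (1973) and its reverse form (Borell, 1982) give
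$$[P(A_1)P(A_2)]^{1/(1-\rho)}\le P(A_1\cap A_2)\le[P(A_1)P(A_2)]^{1/(1+\rho)}$$
for any events $A_i$ determined by $g_i$. Taking $A_i=\{N_i\ge n\}$ and applying Result 1 proves Eq. (8). This gives the limit $\alpha\to\infty$, as well as $\lambda_+<1/4$. It remains to bound $\lambda_-$ from below for small $\alpha$.

### A repeatable block of spikes

Apply (C10) with a single threshold at zero and a large count $L$. Since crossings have nonzero slope, there is $\eta_L>0$ with the following property. With $P_0$-probability at least $cb_L$, the path satisfies $\|x\|\le R$ and makes at least $L$ *passages* from below $-\eta_L$ to above $\eta_L$. Here $R$ and $c$ do not depend on $L$. Both end states of such a path lie in $U=[-2R,2R]^2$.

Choose $R'\ge R$ so that integrated Brownian motion, conditioned to join any two states of $U$ in unit time, has $\int\dot x^2\le R'^2$ with probability at least $1/2$. Call a path of duration 2 *confined* if its end states lie in $U$ and $\int\dot x^2\le2R'^2$. A confined path satisfies $|x|\le4R'$.

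Start from any state in $U$, and restrict to paths with $\int_0^1\dot x^2\le R'^2$. By (A1), the density of the state at time 1 is at least a constant times the standard normal density on $U$. We can therefore apply the $P_0$ estimates during the second unit of time. Uniformly in the starting state, and with $c$ independent of $L$:

- the path is confined with probability at least $c$;
- it is confined and makes $L$ passages with probability at least $cb_L$.

### A burst shared by both neurons

Let $r=\lceil n/L\rceil$ and $h=1/(2r)$. For $0\le t\le2r$, set
$$X(t)=h^{-3/2}g(ht),\qquad X_i(t)=h^{-3/2}\big[\tilde g_i(ht)-\theta_i/\alpha\big].$$
Then
$$g_i(ht)-\theta_i=h^{3/2}\,[X(t)+\alpha X_i(t)]. \tag{D1}$$
Divide $[0,2r]$ into $r$ blocks of duration 2. Let $H$ be the event that, in every block, all three paths are confined and $X$ makes $L$ passages. If $4R'\alpha<\eta_L$, Eq. (D1) shows that each passage makes both neurons fire. Thus $H$ implies $N_1\ge n$ and $N_2\ge n$.

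Suppose first that $g,\tilde g_1,\tilde g_2$ have law $P_0$. The three rescaled paths are then independent integrated Brownian motions. They all start in $U$ with probability at least $c_\alpha h^6$, where $c_\alpha>0$ does not depend on $n$. By the Markov property, $H$ has probability at least $c_\alpha h^6(c^3b_L)^r$.

On $H$, the norms $\|g\|$, $\|\tilde g_1\|$ and $\|\tilde g_2\|$ are bounded uniformly in $n$. By Lemma 1, the same lower bound holds under the true law, with a different $c_\alpha$. Taking $n$-th roots,
$$\lambda_-(\alpha)\ge(c^3b_L)^{1/L}\qquad\text{for }0<\alpha<\frac{\eta_L}{4R'}.$$
The right side tends to $1/4$ as $L\to\infty$. The constants $c$, $R'$ and $\eta_L$ refer only to $P_0$ and the level zero, so the convergence is uniform in $w$, $T$ and the thresholds. This proves Result 4. ∎
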